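# Density-based Clustering with Overgrown Random Forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best-scored clustering forest of Hang, Cai and Yang is run in practice with adaptive splits, and with a number of splits $p$ proportional to the sample size $n$. A typical leaf then holds a bounded number of points. The usual sup-norm analysis cannot reach this regime, since we show that the forest is unbounded on the sample. We prove that it nevertheless recovers the whole cluster tree of every compactly supported Hölder density in every dimension $d\ge2$. This holds whenever $p\to\infty$ and $p=O(n)$, for any scoring rule, with polylogarithmically many trees. Overfitting multiplies all density levels by $e^{p/n}$ and creates defects that are too sparse to join or cut clusters. We also obtain convergence rates for the split level and the clusters. The adaptive rule is essential: with uniformly chosen leaves, the fitted values converge to the density plus a multiple of the arcsine density.

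## 1 Introduction

Clustering looks for groups in unlabeled data, and a statistical theory of it needs a population target. Hartigan (1975) proposed the connected components of the level sets $\{f\ge\rho\}$ of the density $f$. As $\rho$ varies, they form the *cluster tree*.

Single linkage is not consistent for this tree when $d\ge2$ (Hartigan, 1981; see Penrose, 1995, for the link with percolation). Chaudhuri and Dasgupta (2010) restored consistency by smoothing over at least logarithmically many neighbors. Eldridge et al. (2015) strengthened the notion of consistency, and Wang et al. (2019) obtained minimax rates. In the single-level approach, Steinwart (2015) and Steinwart et al. (2023) estimate the first split level and its clusters with histograms and kernels. All these analyses control the density estimate uniformly.

Hang, Cai and Yang (2019) brought random forests to the problem. Their analysis is also uniform. It concerns trees with uniformly chosen leaves and fewer than $n^{1/8}$ splits. Their experiments use a different forest, which repeatedly splits the leaf of a randomly drawn observation and makes between $0.05n$ and $0.8n$ splits. The forest is then evaluated at the observations it was grown on. Such trees are grossly overfitted, yet the reported clusters are good.

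In this paper we explain why. There are two main contributions.

*(i)* We determine what this forest computes. At the sample points it is close to $e^{p/n}f$, apart from exceptions that are sparse in every neighborhood simultaneously (Theorem 4.1). Consequently it recovers the cluster tree, the split level and the clusters, with no need to balance $p$ against $n$ (Theorem 4.2 and Corollary 4.3).

*(ii)* We show that this cannot be deduced from uniform convergence, that the concentration fails for $d=1$, and that uniform leaf selection leads to a different limit (Proposition 4.4).

Section 2 fixes the setting. Section 3 gives a clustering argument that tolerates arbitrarily bad scores on a sparse set. Section 4 states and discusses the main results, Section 5 contains the proofs, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Density Level Sets and Clusters

Let $D=(X_1,\dots,X_n)$ be an i.i.d. sample from a distribution $\mathrm P$ with density $f$, and let $\mu$ be Lebesgue measure. All boxes and cubes are axis-parallel. We write
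$$\ell:=\log n,\qquad F:=\|f\|_\infty,\qquad v(A):=n\mu(A),$$
and $N(A)$ for the number of data points in $A$.

**Assumption 2.1.** The density $f$ is $\alpha$-Hölder continuous on $\mathbb R^d$ for some $\alpha\in(0,1]$, and has compact support $\mathcal X\subset(0,1)^d$.

Unless stated otherwise, $d\ge2$. The next definition, adapted from Steinwart (2015), is needed only for the single-level results.

**Definition 2.2.** $\mathrm P$ *can be clustered between* $\rho^*>0$ and $\rho^{**}>\rho^*$ if $\{f\ge\rho\}$ is connected for $0<\rho<\rho^*$, and for $\rho^*<\rho\le\rho^{**}$ has exactly two components, both meeting $\{f\ge\rho^{**}\}$. The *clusters* $A_1^*,A_2^*$ are the increasing unions of these components as $\rho\downarrow\rho^*$.

### 2.2 Best-scored Random Forest Density Estimation

An *adaptive tree* starts from $[0,1]^d$ and repeats the following step $p$ times. Draw an observation uniformly from $D$, and cut its leaf in a uniformly chosen coordinate at a uniformly chosen position. If $A(x)$ is the final leaf containing $x$, the tree's value at $x$ is
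$$Y(x):=N(A(x))/v(A(x)).$$

A *best-scored tree* is selected from $k$ independently grown adaptive trees. We allow any measurable selection rule that depends on $D$ and the $k$ candidates. The forest $\hat f$ is the average of $m$ best-scored trees, which are i.i.d. given $D$. Throughout, $r:=p/n$.

## 3 A Generic Clustering Algorithm

Give each observation a score $g_i$ and a territory $V_i$. For a radius $\sigma>0$ we allow two choices.

- *Ball territories:* $V_i$ is the closed ball $B(X_i,\sigma)$, as in Hang, Cai and Yang (2019).
- *Voronoi territories:* $V_i$ is the closed Voronoi cell of $X_i$ intersected with that ball. This choice does no smoothing of its own.

The estimated level sets are $L_\rho:=\bigcup\{V_i:g_i\ge\rho\}$.

**Theorem 3.1.** *Let $f$ be continuous, $\varepsilon,\rho_0>0$, $Q\in\mathbb N$ and $\tau:=2\sqrt d\,Q\sigma$. Call $X_i$ exceptional if $|g_i-f(X_i)|>\varepsilon$. Assume that*

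*(a) every cube of side $4Q\sigma$ contains at most $Q$ exceptional points;*

*(b) $B(x,\sigma)$ contains an observation whenever $f(x)\ge\rho_0$;*

*(c) $|f(x)-f(y)|\le\varepsilon$ whenever $\|x-y\|_2\le2\tau$.*

*Then there is a union $\mathcal E$ of disjoint closed boxes of diameter at most $\tau$, each containing an exceptional point, such that the following hold for all $\rho\ge\rho_0$.*

*(i) Every component of $L_\rho$ lies in one of these boxes or in one component of $\{f\ge\rho-3\varepsilon\}$.*

*(ii) For every component $A$ of $\{f\ge\rho+4\varepsilon\}$, the set $A\setminus\mathcal E$ lies in one component of $L_\rho$.*

*(iii) Suppose that the territories are balls and that the balls in (b) contain more than $Q$ observations. Then $\{f\ge\rho+2\varepsilon\}\subset L_\rho$. Moreover, the union $\tilde L_\rho$ of the components of $L_\rho$ with diameter greater than $\tau$ satisfies, for every $\eta\ge3\varepsilon$,*
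$$\{f\ge\rho+\eta\}\subset\tilde L_\rho\subset\{f\ge\rho-\eta\}.\tag{3.1}$$

Given (3.1), we can use the level scan of Steinwart (2015).

**Algorithm 1.** Call a component of $\tilde L_\rho$ *persistent* if it meets $\tilde L_{\rho+2\eta}$. Let $\hat\rho$ be the infimum of the levels $\rho\ge\rho_0$ with at least two persistent components. Return $\hat\rho$ and the persistent components at level $\hat\rho+3\eta$.

**Theorem 3.2.** *Suppose that $\mathrm P$ can be clustered between $\rho^*\ge\rho_0$ and $\rho^{**}\ge\rho^*+7\eta$, and that (3.1) holds for all $\rho\ge\rho_0$. Then $|\hat\rho-\rho^*|\le\eta$, and Algorithm 1 returns two sets, which can be numbered so that*
$$A_i^*\cap\{f\ge\rho^*+5\eta\}\subset\hat A_i\subset A_i^*,\qquad i=1,2.$$

## 4 Main Results

Fix $k\ge1$, $r_0>0$ and $0<\beta<(d-1)/8$. Constants $C,c$ may depend on $d,f,k,r_0,\beta$. Put $a:=500d^2$ and
$$\varepsilon_n:=p^{-\alpha/(4d)}+m^{-1/5}+\min\bigl\{\ell\sqrt{p/n},\ \ell^{-\beta}\bigr\}.$$

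### 4.1 Consistency for the Overgrown Clustering Forest

**Theorem 4.1 (Fitted values).** *Let Assumption 2.1 hold. For every $b\ge1$ there is a $c_0$ such that the following holds for large $n$, all $1\le p\le r_0n$ and all $m\ge\ell^{c_0}$. With probability at least $1-C/n$, every cube of side $\ell^b n^{-1/d}$ contains at most $\ell^a$ observations with*
$$\bigl|e^{-p/n}\hat f(X_i)-f(X_i)\bigr|>C\varepsilon_n.$$

The essential point is that $a$ does not depend on $b$. Condition (a) of Theorem 3.1 can therefore be met by taking $b$ large.

**Theorem 4.2 (Consistency).** *Let Assumption 2.1 hold, and take $g_i=e^{-p/n}\hat f(X_i)$ and $\sigma=\ell^s n^{-1/d}$ with $s\ge2$ fixed. There is a $c_0$ such that for large $n$, $1\le p\le r_0n$ and $m\ge\ell^{c_0}$, with probability at least $1-C/n$, conclusions (i) and (ii) of Theorem 3.1 hold with*
$$\varepsilon=C\varepsilon_n,\qquad \rho_0=1/\ell,\qquad Q=\lceil\ell^a\rceil,\qquad \mathrm P(\mathcal E)\le1/\ell .$$

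*For ball territories with $s\ge a$, the conclusions of (iii) hold as well. If moreover $p\to\infty$, the unpruned family $(L_\rho)$ is then Hartigan consistent: any two distinct components of a positive level set of $f$ are, with probability tending to one, contained in distinct components of some $L_\rho$.*

The factor $e^{-p/n}$ only relabels the levels. It does not change the estimated tree.

### 4.2 Convergence Rates for the Optimal Level and the True Clusters

**Corollary 4.3.** *In Theorem 4.2 take ball territories and $s\ge a$, and suppose that $\mathrm P$ can be clustered. Run Algorithm 1 with $\eta_n\to0$ such that $\eta_n/\varepsilon_n\to\infty$. For large $n$, with probability at least $1-C/n$,*
$$|\hat\rho-\rho^*|\le\eta_n,\qquad \sum_{i=1}^2\mu(\hat A_i\triangle A_i^*)\le\mu(\{0<f-\rho^*<5\eta_n\}).$$

The last bound always tends to zero. It is $O(\eta_n^\vartheta)$ under the flatness condition $\mu(\{0<f-\rho^*<t\})=O(t^\vartheta)$. Two choices of $p$ are of interest.

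- For $p\asymp n$ and a large enough polylogarithmic $m$, we have $\varepsilon_n\asymp(\log n)^{-\beta}$.
- For $p\asymp n^{2d/(2d+\alpha)}$ and $m\ge n$, we have $\varepsilon_n\lesssim n^{-\alpha/(2\alpha+4d)}\log n$.

### 4.3 Comments and Discussions

**Proposition 4.4.** *Let Assumption 2.1 hold and let $p/n\to r_*\in(0,\infty)$.*

*(i) Let $d\ge2$, $f(x_0)>0$ and $\gamma\in(0,1)$. For any numbers of trees $m=m_n$,*
$$\max\{\hat f(X_i):\|X_i-x_0\|_2\le n^{-(1-\gamma)/d}\}\to\infty\quad\text{in probability}.$$

*(ii) If $d=1$, then $\liminf_n\Pr(\hat f(X_1)\ge J)>0$ for every $J$ and any $m=m_n$.*

*(iii) Suppose instead that the leaf to be split is chosen uniformly, as in Breiman (2000). Let $\hat f_\infty$ be the infinite forest with $k=1$, and let $\psi(x):=\prod_j\bigl(\pi\sqrt{x_j(1-x_j)}\bigr)^{-1}$. Then*
$$\mathrm E\bigl|\hat f_\infty(X_1)-f(X_1)-r_*\psi(X_1)\bigr|\to0.$$

By (i), the exceptions in Theorem 4.1 do occur. Also, the factor $\ell^s$ in the ball radius cannot be replaced by a power of $n$, since $x_0$ would then belong to $L_\rho$ for every fixed $\rho$ with probability tending to one. By (ii), Theorem 4.1 needs $d\ge2$. Part (iii) shows what adaptive splitting achieves. Multiplying $f$ by a constant preserves its cluster tree, whereas adding $r_*\psi$ in general does not.

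**The earlier analysis.** Hang, Cai and Yang (2019) state rates for uniform leaf selection, with exponent about $\alpha/(2\alpha+157d)$ for the split level. Their proofs use a bound from Hang and Wen (2019) according to which the largest cell diameter tends to zero. That bound fails for $d\ge3$. In the infinitely split tree, the nodes never cut in the first coordinate form a Galton–Watson process with two children with probability $1-1/d$, and none otherwise. It survives with probability $(d-2)/(d-1)$, and then for every $p$ some leaf spans the whole cube. We use no bound on the largest diameter.

**Deep regression forests.** It is known that averaging over cell shapes reduces variance by a logarithmic factor (Lin and Jeon, 2006; Biau, 2012; Klusowski, 2021). The closest result is that of Arnould et al. (2023), who use this to prove $L^2$ consistency of the infinite interpolating median forest at a fresh test point. Wyner et al. (2017) describe the picture of a smooth fit with local spikes. Bettinger et al. (2026) show that uniformly cut cells are not shape regular, and Chetverikov et al. (2026) prove inconsistency of deep forests with one covariate.

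We borrow the idea of shape averaging. An integrated error bound is not enough for clustering, because a vanishing fraction of bad points can form a bridge or a wall. We also have to handle evaluation at the training points, heavy tails from tiny leaves, and data-dependent selection of trees.

**Limitations.** Our rates are slower than the minimax rates of Wang et al. (2019), and we do not claim that they are sharp for the forest. The exponents $a$ and $c_0$ are large, so the results are asymptotic. The forest is the one used in the experiments of Hang, Cai and Yang, but our radius and pruning rule differ from their empirical choices.

## 5 Proofs

### 5.1 The Generic Algorithm

**Proof of Theorem 3.1.** Center a closed cube of side $2\sigma$ and weight one at each exceptional point. While two boxes intersect, replace them by their bounding box and add their weights. The sides of a box never exceed $2\sigma$ times its weight. The first box of weight above $Q$ would have weight at most $2Q$, contradicting (a). So the final boxes are disjoint and have diameter at most $\tau$. Let $\mathcal E$ be their union.

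A point outside $\mathcal E$ has no exceptional point within distance $\sigma$. By (b) and (c),
$$\{f\ge\rho+2\varepsilon\}\setminus\mathcal E\subset L_\rho\subset\{f\ge\rho-2\varepsilon\}\cup\mathcal E.\tag{5.1}$$

(i) A connected set that meets a box without lying in it has points outside $\mathcal E$ arbitrarily close to that box. Now use (5.1) and (c).

(ii) Join $x,y\in A\setminus\mathcal E$ by a path in the open set $\{f>\rho+3\varepsilon\}$. Enlarge the boxes slightly, keeping them disjoint and away from $x$ and $y$. Since $d\ge2$, their boundaries are path connected. Reroute the path along the boundaries of the enlarged boxes that it meets. By (c) and (5.1), the new path lies in $L_\rho$.

(iii) If $f(x)\ge\rho+2\varepsilon$, then $B(x,\sigma)$ contains a non-exceptional observation, so $x\in L_\rho$. If $f(x)\ge\rho+3\varepsilon$, it follows that $B(x,2\tau)\subset L_\rho$, so $x\in\tilde L_\rho$. The other inclusion follows from (i). ∎

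**Proof of Theorem 3.2.** Since $\tilde L_{\rho+2\eta}\subset\{f\ge\rho+\eta\}\subset\tilde L_\rho$, every persistent component contains a component of $\{f\ge\rho+\eta\}$. There is thus at most one for $\rho<\rho^*-\eta$.

Let $\rho^*+\eta<\rho\le\rho^{**}-3\eta$. The two components of $\{f\ge\rho+\eta\}$ lie in different components of $\{f\ge\rho-\eta\}$, hence of $\tilde L_\rho$. Both meet $\{f\ge\rho+3\eta\}\subset\tilde L_{\rho+2\eta}$. So there are exactly two persistent components, and $|\hat\rho-\rho^*|\le\eta$. Finally, apply (3.1) at $\hat\rho+3\eta\in[\rho^*+2\eta,\rho^*+4\eta]$. ∎

### 5.2 The Cell of a Tagged Point

From now on $n$ is large. The relative Vapnik–Chervonenkis inequalities (see Bousquet et al., 2004) give an event $\Omega$ of probability at least $1-1/n$ on which
$$|N(A)-n\mathrm P(A)|\le C\bigl(\sqrt{n\mathrm P(A)\ell}+\ell\bigr)\quad\text{for all boxes }A.$$

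We embed the tree in continuous time. The *skeleton* is the infinite tree obtained by cutting every box at a uniform coordinate and position, independently of the data. Each node $A$ has an independent standard exponential *clock* $\xi_A$, and is split at time $\xi_A/N(A)$ after its birth. We write $\mathrm P_Z,\mathrm E_Z$ for probability and expectation over the skeleton and clocks, given the data.

The total splitting rate is always $n$. Hence the state after $p$ splits is an adaptive tree. It is independent of the time $t_p$ of the $p$-th split, which is a gamma variable with mean $r$ and variance $r/n$. For every functional $\phi\ge0$ of the adaptive tree we therefore have
$$\mathrm E_Z\phi\le C\,\mathrm E_Z[\phi;\ r/2\le t_p\le2r].\tag{5.2}$$

Let $A_0\supset A_1\supset\cdots$ be the *chain* of skeleton boxes containing $x$, and let $A_K$ be the leaf at time $t_p$. Write $v_i=v(A_i)$, $N_i=N(A_i)$ and $\iota(y):=\min\{i:v_i\le y\}$.

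Put $\Pi_i(N):=\Pr(\mathrm{Poisson}(2r_0N)\ge i)$. The counts decrease along the chain. So, given the skeleton, the event $\{t_p\le2r_0,\ K\ge\iota(y)+i\}$ has probability at most $\Pi_i(N_{\iota(y)})$. Since $\Pi_i(N)\le\exp(2r_0Ne^\theta-\theta i)$, for all $q\ge1$ and $\theta>0$ we have
$$\|N^2\Pi_i(N)\|_q\le C_{q,\theta}\,e^{-\theta i}\quad\text{if }N-1\text{ is Poisson with mean at most }F+1.\tag{5.3}$$

Let $\delta_j^-,\delta_j^+$ be the distances from $x$ to the two faces of a box in coordinate $j$. Define
$$w:=n\prod_j(\delta_j^-\delta_j^+)^{1/2}\le v,\qquad \chi:=v/w.$$
For $A_0=[0,1]^d$, the value $\chi_0$ is bounded uniformly in $x\in\mathcal X$.

**Lemma 5.1.** *Let $d\ge1$, and start the chain from any box with $x$ in its interior.*

*(i) Each step multiplies $\delta_j^-\delta_j^+$, for a uniformly chosen $j$, by an independent uniform variable. Hence $\mathrm Ew_i^{-t}=(1-t/2)^{-i}w_0^{-t}$ for $0<t<2$. In conditional expectation, each step multiplies $v$ by at most $3/4$ and each side length by at most $1-1/(4d)$.*

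*(ii) $\sup_i\mathrm E\chi_i^{7/4}\le C\chi_0^{7/4}$.*

*(iii) For $0<y\le v_0$ and $i\ge0$,*
$$\mathrm E\,\iota(y)\le C\log(2v_0/y),\qquad \mathrm E\,w_{\iota(y)+i}^{-3/2}\le C4^i\chi_0^{3/2}y^{-3/2}\log(2v_0/y).$$

**Proof.** (i) A cut chooses a side of $x$ with probability proportional to $\delta^\pm$, and multiplies that distance by a uniform variable. The expected loss of length is
$$\frac{(\delta^-)^2+(\delta^+)^2}{2(\delta^-+\delta^+)}\ge\frac{\delta^-+\delta^+}{4}.$$

(ii) One cut takes $t=\delta^-/\delta^+$ to $t'$ with
$$\mathrm E\,t'^{\,7/8}=t^{7/8}\Bigl(\frac{t}{1+t}\cdot\frac8{15}+\frac{8}{1+t}\Bigr)\le\frac8{15}t^{7/8}+8.$$
The same holds for $1/t$. Now use $\chi^2=\prod_j(t_j+2+1/t_j)$ and the independence of the coordinates given the cut directions.

(iii) By (i), $\Pr(v_l>y)\le\min\{1,(3/4)^lv_0/y\}$, which gives the first bound. For $y<v_0$, (i), (ii) and Hölder's inequality give
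$$\mathrm Ew_{\iota(y)}^{-3/2}\le\sum_l\mathrm E[w_{l+1}^{-3/2};v_l>y]\le4y^{-3/2}\sum_l\mathrm E[\chi_l^{3/2};v_l>y]\le Cy^{-3/2}\chi_0^{3/2}\sum_l\Pr(v_l>y)^{1/7}.$$
The last sum is at most $C\log(2v_0/y)$. The case $y=v_0$ is immediate. Each further step contributes a factor $4$, by the strong Markov property. ∎

Let $x\in\mathcal X$, and let $y$ be at most a fixed power of $\ell$. At step $i=\lceil\ell\rceil$ we have $\Pr(v_i\le y)\le Cy2^i/n\le n^{-0.3}$ and $\mathrm E\operatorname{diam}A_i\le Cn^{-1/(4d)}$. Thus
$$\mathrm P_Z\bigl(\operatorname{diam}A_{\iota(y)}>n^{-1/(8d)}\bigr)\le Cn^{-1/(8d)}.\tag{5.4}$$

With $\bar f(A):=\mathrm P(A)/\mu(A)$, we have on $\Omega$
$$|Y(x)-\bar f(A_K)|\le C\bigl(\sqrt{\ell/v_K}+\ell/v_K\bigr),\qquad Y(x)\le C(1+\ell/v_K).\tag{5.5}$$

**Lemma 5.2.** *On $\Omega$, every observation $x$ satisfies $\mathrm E_Z|\bar f(A_K)-f(x)|\le Cp^{-\alpha/(4d)}$. If $\ell\sqrt r\le1$, it also satisfies*
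$$\mathrm E_Z|Y(x)-e^rf(x)|\le C\bigl(p^{-\alpha/(4d)}+\ell\sqrt r\bigr).$$

**Proof.** With $l=\lceil\log 2p\rceil$,
$$|\bar f(A_K)-f(x)|\le C(\operatorname{diam}A_l)^\alpha+\mathbf 1\{K<l\}\,\mathrm P(A_K)/\mu(A_l).$$
The first term has mean at most $Cp^{-\alpha/(4d)}$. Given the skeleton, $A_i$ is split at a time with mean at most $(i+1)/N_i$. So $\{K=i,\ t_p\ge r/2\}$ has conditional probability at most $\min\{1,2(i+1)/(rN_i)\}$. Also $n\mathrm P(A_i)\le C(N_i+\ell)$. On $\{t_p\ge r/2\}$, the second term therefore has mean at most
$$Cl\,(l/p+\ell/n)\,\mathrm E\mu(A_l)^{-1}\le Cl^22^l/p\le Cp^{-1/4}.$$
Now (5.2) gives the first claim.

If $\ell\sqrt r\le1$, then $N_{\iota(1/r)}\le C/r$. On $\{t_p\le2r\}$, the number of steps after $\iota(1/r)$ is thus dominated, given the skeleton, by a Poisson variable of bounded mean. Lemma 5.1(iii) and (5.2) give $\mathrm E_Zv_K^{-3/2}\le C\ell r^{3/2}$, so $\mathrm E_Zv_K^{-1}\le C\ell r$. Conclude with (5.5) and $e^r-1\le Cr$. ∎

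### 5.3 Rare Local Events Are Sparse Everywhere

We use the polylogarithmic scales
$$T=\ell^{6d},\quad z=T^4,\quad M_1=z^4,\quad M=z^{20d},\quad \Delta=M\ell^{2d+1},\quad R=\ell^b.$$
*Windows* are the cubes of a fixed grid of mesh $Rn^{-1/d}$ that meet $\mathcal X$. There are at most $n$ of them.

Put $\langle x,y\rangle:=n\prod_j|x_j-y_j|$ and $H(x):=\{y:\langle x,y\rangle\le M\}$. Every box that contains $x$ and has $v\le M$ lies in $H(x)$. Call $x$ and $y$ *apart* if $\langle x,y\rangle>(2\ell)^dM$.

By rounding each $\max\{|x_j-y_j|,1/n\}$ up to a power of two, we cover the points of $[0,1]^d$ not apart from $x$ with $C\ell^d$ boxes, each with $v\le C\ell^dM$. Hence, on $\Omega$, **each observation fails to be apart from at most $\Delta$ observations**, itself included.

Let $\mathbf x$ be a point of $\mathcal X$, or a pair of such points that are apart. In the *Poisson model at* $\mathbf x$, the data are a Poisson process of intensity $nf$ together with $\mathbf x$. The symbols $\mathrm E_D$ and $\|\cdot\|_q$ refer to this model. A quantity is *negligible* if it is $O(\ell^{-t})$ for every $t$, uniformly in $\mathbf x$, $p$ and $m$.

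**Lemma 5.3.** *Suppose that each such point, or each such pair, $\mathbf x$ is declared bad or not according to the data in $\bigcup_{x\in\mathbf x}H(x)$. The rule may also use independent auxiliary variables, provided that points which are apart use disjoint sets of them. Suppose that being bad has negligible probability in the Poisson model at $\mathbf x$. Then, with probability at least $1-2/n$, one can delete at most $2\ell\Delta$ observations from each window so that no bad point or pair remains in it.*

**Proof.** We first show that among pairwise apart points $x$ of a window, at most $\kappa:=((d+1)b+2)^d$ have a given $y$ in $H(x)$. Measure lengths in units of $n^{-1/d}$. For each such $x$, let $e_j(x)$ be $|x_j-y_j|$ clipped to $[R^{-d},R]$. Then $\prod_je_j(x)\le M$ and $|x_j-x_j'|\le e_j(x)+e_j(x')$. If the vectors $(\lfloor\log_\ell e_j\rfloor)_j$ of $x$ and $x'$ agree, then $\langle x,x'\rangle\le(1+\ell)^dM$, so the points are not apart. There are at most $\kappa$ such vectors.

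Finner's (1992) inequality says the following. If events $B_1,\dots,B_I$ depend on independent variables, and each variable is used by at most $\kappa$ events, then $\Pr(\bigcap B_i)\le\prod\Pr(B_i)^{1/\kappa}$. It applies to the restrictions of a Poisson process to the atoms generated by the sets $H(x)$.

The Mecke formula (Last and Penrose, 2017, Theorem 4.4) computes an expected sum over tuples of distinct Poisson points. One adds the tuple to the process and integrates the expectation against the product intensity.

Let $I=\lceil\ell\rceil$ and let $\pi_n$ bound the probability of being bad. Consider families of $I$ bad points or pairs in one window, with all points pairwise apart. The added points of one member do not affect whether another is bad. For Poisson data, the expected number of such families is therefore at most
$$n\,(FR^d)^{2I}\pi_n^{I/\kappa}\le n^{-2}.$$
Conditioning on having exactly $n$ points costs a factor of at most $3\sqrt n$.

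If no such family exists, choose a maximal family in each window. It has at most $2\ell$ points. Delete every observation not apart from one of them, and use $\Omega$ to count the deletions. ∎

### 5.4 Tails

**Lemma 5.4.** *With probability at least $1-C/n$, all but $4\ell\Delta$ observations $x$ in each window satisfy*
$$\mathrm E_ZY(x)^{3/2}\le\ell^4,\quad\text{and hence}\quad\mathrm E_Z(Y(x)-T)_+\le\ell^{-d}.\tag{5.6}$$
*Those among them with $f(x)\le T^{-2}$ also satisfy $\mathrm E_ZY(x)\le C(p^{-\alpha/(4d)}+\ell^{-d})$.*

**Proof.** For $y\in\{1,T^2\}$ define
$$G_y(x):=\sum_{i\ge0}\mathrm E_Z\Bigl[(y/v_{\iota(y)+i})^{3/2}\,\Pi_i(N_{\iota(y)});\ n\mathrm P(A_{\iota(y)})\le F+1\Bigr].$$
This depends only on the data in $H(x)$. Minkowski's inequality, (5.3) and Lemma 5.1(iii) give $\|G_y(x)\|_q\le C_q\ell$ for all $q$. So $\{G_y(x)>\ell^2\}$ has negligible probability, and Lemma 5.3 removes these points.

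For $y=1$, the restriction on $\mathrm P(A_{\iota(y)})$ always holds. Thus $\mathrm E_Zv_K^{-3/2}\le1+CG_1(x)$ by (5.2), and (5.5) gives (5.6).

For $y=T^2$ and $f(x)\le T^{-2}$, the restriction holds outside the event in (5.4). Hence $\mathrm P_Z(v_K<T)\le C\ell^2T^{-3/2}$. By (5.5),
$$\mathrm E_ZY\le\mathrm E_Z(Y-T)_++T\,\mathrm P_Z(v_K<T)+\mathrm E_Z\bar f(A_K)+C\sqrt{\ell/T}.$$
Lemma 5.2 finishes the proof. ∎

**Lemma 5.5.** *Let $m\ge\ell^{c_0}$ with $c_0$ large enough. With probability at least $1-C/n$, each window contains at most $3\ell\Delta$ observations that satisfy (5.6) and at which one of the $km$ candidate trees exceeds $m^{3/4}$.*

**Proof.** If $m\ge n^{17}$, the union bound $nkm\,\ell^4m^{-9/8}\le1/n$ suffices. Otherwise, with probability at least $1-1/n$, every candidate has $t_p\le2r_0$ and has $\iota(1)\le100\ell$ at all observations. This follows from a Chernoff bound and $\Pr(\iota(1)>i)\le n(3/4)^i$.

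Let $J=\lceil(\log m)/100\rceil$. By (5.5), a value above $m^{3/4}$ forces $v_K<\nu:=C\ell m^{-3/4}$. In that candidate, $x$ is then of one of two types:

- *fast*, meaning $\sum_{0\le i<J}\xi_{A_{\iota(1)+i}}\le2r_0N_{\iota(1)}$;
- *thin*, meaning $\iota(1)\le100\ell$ and $v_{\iota(1)+J}<\nu$.

*Fast points.* Condition on all skeletons. By (5.3), being fast in some candidate has probability at most $C_\theta\,km\,e^{-\theta J}$ for every $\theta$, which is negligible. Points that are apart use different clocks. Lemma 5.3 bounds the number of fast points in each window by $2\ell\Delta$.

*Thin points.* Being thin depends only on the skeleton. For one point and one candidate, Lemma 5.1(iii) bounds its probability by $C\ell4^J\nu^{3/2}\le m^{-1.1}$.

Now let $S$ be a set of pairwise apart points, and fix integers $1\le l_x\le100\ell$ for $x\in S$. For a node $A$ at depth $i$, let $U_A\le1/2$ be the smaller of the two fractions into which it is cut, and put
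$$e_A:=\tfrac14\min\bigl\{2,\ \#\{x\in S\cap A:l_x-1\le i<l_x+J\}\bigr\}.$$
The exponent $e_A$ is determined by earlier generations, and $\mathrm EU_A^{-1/2}<3$. At depth $i$, at most $\#\{x\in S:l_x-1\le i<l_x+J\}$ exponents are nonzero. Conditioning generation by generation gives
$$\mathrm E\prod_AU_A^{-e_A}\le3^{(J+1)|S|}.$$

Suppose that every $x\in S$ is thin with $\iota(1)=l_x$. A box with $v\le1$ contains at most one point of $S$. So each node is counted for at most two points, and the cap in $e_A$ is inactive. Since $v_{\iota(1)-1}>1$ for each point, the product is at least $\nu^{-|S|/4}$. By Markov's inequality and a sum over $(l_x)$, the probability that all of $S$ is thin in one given candidate is at most
$$\bigl(100\ell\,3^{J+1}\nu^{1/4}\bigr)^{|S|}\le m^{-|S|/6}.$$

Note that $m\min\{m^{-1.1},m^{-t/6}\}\le m^{-t/70}$ for all integers $t\ge1$. Take $I=\lceil\ell\rceil$ pairwise apart points, and partition them according to a candidate in which they are thin. The probability that each is thin in some candidate is then at most $(kIm^{-1/70})^I$. On $\Omega$, the windows contain at most $n(CR^d)^I$ such sets of observations. For large $c_0$, none consists of thin points, with probability at least $1-1/n$. Each window then has at most $\ell\Delta$ thin points. ∎

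### 5.5 The Local Law

Let $\omega$ be the top of the skeleton, consisting of the nodes with $v>M$ and their cuts. Put $B_x:=A_{\iota(M)}$, which is determined by $\omega$, and $B_x':=A_{\iota(M_1)}$.

Call $B_x$ *regular* if $w(B_x)\ge M/z$ and $\operatorname{diam}B_x\le n^{-1/(8d)}$. By Lemma 5.1(iii) and (5.4), it is irregular with probability at most $1/z$.

Restart the process in $B_x'$ at time zero, with the same cuts and clocks. Let $Y'(x)$ be its value at $x$ at time exactly $r$, and set
$$\tilde Y(x):=\min\{Y'(x),T\},\qquad h_x:=\mathrm E_Z[\tilde Y(x)\mid\omega].$$
Given $\omega$, the variable $h_x$ depends only on the data in $B_x$.

**Lemma 5.6.** *On $\Omega$, if $r\ge\ell^{-2-d}$ and the observation $x$ has $f(x)\ge T^{-2}$, then $\mathrm P_Z(Y(x)\ne Y'(x))\le C\ell T^2/z$.*

**Proof.** Except with probability $C/z$, the skeleton satisfies $v(B_x')\ge z^2$, $\operatorname{diam}B_x'\le n^{-1/(8d)}$ and $\iota(1)\le C\ell$. Fix such a skeleton.

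Then $N(B_x')\ge cz^2/T^2$, so the birth time of $B_x'$ has mean at most $C\ell T^2/z^2$. It exceeds $1/z$ with probability at most $C\ell T^2/z$. Also $\mathrm P_Z(|t_p-r|>1/z)\le rz^2/n$. Outside these events, $Y\ne Y'$ requires the restarted chain to jump within $2/z$ of time $r$.

Both $\iota(1)$ and $N_{\iota(1)}$ are at most $C\ell$. So the restarted chain makes at most $C\ell$ jumps before time $2r_0$, except with probability $1/n$.

Its $i$-th jump time is a positive linear combination of $i$ independent exponentials. It is therefore a Gamma$(i)$ variable times an independent factor, and its logarithm has density at most $\sqrt i$. Summing over $i\le C\ell$ bounds the probability of a jump near $r$ by $C\ell^{3/2}/(zr)\le T/z$. ∎

**Lemma 5.7.** *For every $\omega$ with $B_x$ regular,*
$$|\mathrm E_Dh_x-e^rf(x)|\le C\ell^{-d},\qquad\|h_x\|_q\le C_q\log\ell .$$

**Proof.** *Step 1: the position of $x$ becomes uniform.* We claim that, given $\omega$, the law of $B_x'-x$ is within total variation distance $C/z$ of a law with two properties: $z^2\le v\le M_1$, and the relative position of $x$ is uniform given the side lengths.

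Map $B_x$ affinely onto the unit cube. Since $\chi(B_x)\le z$, the image $u$ of $x$ is at distance at least $z^{-2}$ from the faces. Let $u'$ be uniform on $W:=u+[-z^{-3},z^{-3}]^d$.

Couple the chains of $u$ and $u'$ as follows. They use the same cut directions. In each coordinate they share an i.i.d. sequence of uniform proposals on $[-1,1]$, read as offsets from the tagged point. A cut is made at the next proposal that falls in the current interval.

On each of the $2d$ sides, the first proposal falling in either initial interval falls in both with probability at least $1-1/z$. If this happens on all sides, the two chains accept the same proposals forever.

Let $i=\lceil20d\log z\rceil$. By Lemma 5.1(i), both boxes have diameter at most $z^{-4}$ at step $i$, except with probability $C/z$. They then touch no face of the cube, and so agree after recentering. Moreover,
$$\Pr(v_i\le M_1)\le M_12^iz/M\le1/z.$$
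Hence the two boxes at step $\iota(M_1)$ agree after recentering, except with probability $C/z$.

Up to a further probability $C/z$, the box of $u'$ lies in $W$, because its diameter is at most $z^{-4}$. It also has $v\ge z^2$, since Lemma 5.1(iii) bounds the probability of $v(B_x')<z^2$ by $Cz^{-3/2}\log M$. Condition on these two properties, which depend only on the box. Given the skeleton, the boxes at step $\iota(M_1)$ partition the cube up to a null set, and $u'$ is conditionally uniform in each one contained in $W$. This proves the claim.

*Step 2: moments.* Fix $B_x'$ with $1\le v\le M_1$, and let the Poisson intensity be at most $nF$. Given the restarted chain and the data, the mean of $Y'^{\,3/2}$ is at most
$$\sum_{i<\iota(1)}(N_i/v_i)^{3/2}+\sum_{i\ge0}v_{\iota(1)+i}^{-3/2}\,N_{\iota(1)}^{3/2}\,\Pi_i(N_{\iota(1)}).$$
Each term of the first sum has $q$-norm at most $C_q$. Minkowski's inequality, (5.3) and Lemma 5.1(iii) give
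$$\bigl\|\mathrm E_Z[Y'^{\,3/2}\mid B_x']\bigr\|_q\le C_q\,\chi(B_x')^{3/2}\log\ell.\tag{5.7}$$
For a uniform relative position, $\mathrm E\chi^{3/2}<\infty$. Step 1 now gives $\|h_x\|_q\le C_q\log\ell+CT/z$.

*Step 3: the mean.* Replace the intensity on $B_x$ by the constant $nf(x)$. This changes the law of the data there by at most $CMn^{-\alpha/(8d)}$ in total variation. Then replace the law of $B_x'-x$ by the law from Step 1. Together, these changes move $\mathrm E_Dh_x$ by at most $CT/z$.

Given $N$ and the side lengths, all $N$ points of the cell, including the tagged one, are now independent and uniform in relative coordinates. A cut keeps a fraction $V$ with density $2t$ on $(0,1)$, and keeps $1+\mathrm{Bin}(N-1,V)$ points, which are again uniform. The expected value after the cut is
$$\mathrm E\,\frac{1+(N-1)V}{Vv}=\frac{N+1}{v}.$$
Cuts occur at rate $N$, which is bounded by its initial value. Hence $\frac{d}{dt}\mathrm E[N/v]=\mathrm E[N/v]$, and
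$$\mathrm EY'=e^r\bigl(f(x)+\mathrm E\,v(B_x')^{-1}\bigr)=e^rf(x)+O(z^{-2}).$$
By (5.7), truncation at $T$ changes the mean by at most $CT^{-1/2}\log\ell$. ∎

### 5.6 Averaging over Shapes

Let $\lambda(B)\in\mathbb R^d$ be the vector of logarithms of the side lengths of $B$, and put $\zeta:=(\log\ell)^2$.

**Lemma 5.8.** *For all $x\in\mathcal X$ and $\lambda\in\mathbb R^d$,*
$$\mathrm P_Z\bigl(B_x\text{ regular},\ \|\lambda(B_x)-\lambda\|_\infty\le\zeta\bigr)\le C\zeta^d\ell^{-(d-1)/2}.$$

**Proof.** Let $S_j:=-\log(\delta_j^-\delta_j^+)$. For a regular box, $0\le S_j+2\lambda_j(B_x)\le2\log z\le\zeta$ and $\sum_jS_j\ge2\log(n/M)\ge\ell$. So the event forces the walk $S$ to visit a fixed cube $I_1\times\dots\times I_d$ of side $5\zeta$. Unless the event is empty, we may assume $I_1\subset[\ell/(2d),\infty)$.

Run the walk with an auxiliary rate-one clock in each coordinate. By Lemma 5.1(i), the $S_j(t)$ are independent compound Poisson processes with standard exponential jumps and bounded starting points. The expected number of visits to the cube is
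$$d\int_0^\infty\prod_j\Pr(S_j(t)\in I_j)\,dt.$$
For $t\le\ell/(8d)$, a Chernoff bound gives $\Pr(S_1(t)\in I_1)\le Ce^{t-\ell/(4d)}\le Cn^{-1/(8d)}$. For larger $t$, each factor with $j\ge2$ is at most $C\zeta/\sqrt\ell$, because the Gamma$(i)$ density is at most $i^{-1/2}$. Finally, the values taken by $S_1$ form a rate-one Poisson process, so $\int_0^\infty\Pr(S_1(t)\in I_1)\,dt=5\zeta$. ∎

Define the centered variables and their correlation across trees by
$$\bar h_x:=\mathbf 1\{B_x\text{ regular}\}(h_x-\mathrm E_Dh_x),\qquad\Gamma(x,y):=\mathrm E_Z[\bar h_x\bar h_y].$$
Then $|\bar h_x|\le T$, and $\Gamma(x,y)$ depends only on the data in $H(x)\cup H(y)$.

**Lemma 5.9.** *If $x$ and $y$ are apart, the event $|\Gamma(x,y)|>\ell^{-2\beta}$ has negligible probability in the Poisson model at $(x,y)$.*

**Proof.** For an integer $q\ge1$ and independent tops $\omega_1,\dots,\omega_{2q}$,
$$\mathrm E_D\Gamma^{2q}=\mathrm E_{\omega_1,\dots,\omega_{2q}}\,\mathrm E_D\prod_{l=1}^{2q}\bar h_x(\omega_l)\,\bar h_y(\omega_l).$$
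Only configurations in which all $4q$ boxes are regular contribute. Join $l\ne l'$ by an edge if a regular box among $B_x(\omega_l),B_y(\omega_l)$ and one among $B_x(\omega_{l'}),B_y(\omega_{l'})$ have $\lambda$-vectors within $\zeta$ in sup norm.

Suppose that $l$ is isolated. The box $B_x(\omega_l)$ is disjoint from $B_y(\omega_l)$, since $x$ and $y$ are apart. It meets each other box in a set with $v\le Me^{-\zeta}$. Resample the Poisson process on these intersections, in the factor $\bar h_x(\omega_l)$ only. The new factor is centered and independent of all the others. It differs from the old one with probability at most $C_qMe^{-\zeta}$. So the inner expectation is at most $C_qT^{4q}Me^{-\zeta}$ in absolute value, which is negligible.

If no vertex is isolated, the graph contains an acyclic subgraph with $q$ edges. Reveal the tops in order along this subgraph. Lemma 5.8 bounds the probability of this case by $C_q(\zeta^d\ell^{-(d-1)/2})^q$. By Hölder's inequality and Lemma 5.7, the inner expectation is at most $C_q(\log\ell)^{4q}$.

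Markov's inequality now gives
$$\Pr(|\Gamma|>\ell^{-2\beta})\le C_q\bigl((\log\ell)^{2d+4}\,\ell^{4\beta-(d-1)/2}\bigr)^q.$$
Since $4\beta<(d-1)/2$ and $q$ is arbitrary, this is negligible. ∎

### 5.7 Proofs of the Main Results

**Proof of Theorem 4.1.** Work on $\Omega$. Delete the observations excluded by Lemma 5.4. By Lemmas 5.3 and 5.9, we may delete $2\ell\Delta$ more per window so that $|\Gamma(x,y)|\le\ell^{-2\beta}$ for all retained $x,y$ that are apart and share a window.

Let $\mathrm E^*$ denote expectation over a best-scored tree, given the data. The selected tree is one of $k$ candidates, so
$$\mathrm E^*\phi\le k\,\mathrm E_Z\phi\qquad\text{for }\phi\ge0.\tag{5.8}$$

*Step 1.* We show that all but $CT^3\Delta$ retained points of each window satisfy
$$|\mathrm E^*Y(x)-e^rf(x)|\le C\varepsilon_n.\tag{5.9}$$
If $\ell\sqrt r\le\ell^{-\beta}$, this follows from Lemma 5.2 and (5.8). Otherwise $r\ge\ell^{-2-d}$ and $\varepsilon_n\ge\ell^{-\beta}$, and Lemma 5.4 covers the points with $f(x)\le T^{-2}$.

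Let $S$ consist of $\lceil T^3\rceil$ pairwise apart retained points of one window, all with $f(x)>T^{-2}$. Write $\operatorname{av}$ for the average over $S$, and decompose
$$Y-e^rf=(Y-\tilde Y)+(\tilde Y-h)+(h-e^rf-\bar h)+\bar h.$$
We bound the four terms in turn.

1. By (5.6) and Lemma 5.6, $\mathrm E_Z|Y-\tilde Y|\le\ell^{-d}+C\ell T^3/z\le C\ell^{-d}$.
2. The boxes $B_x$, $x\in S$, are distinct. So the $\tilde Y(x)$ are independent given $\omega$ and the data, and $\mathrm E_Z|\operatorname{av}(\tilde Y-h)|\le T/\sqrt{|S|}\le\ell^{-d}$.
3. By Lemma 5.7, $\mathrm E_Z|h-e^rf-\bar h|\le C\ell^{-d}+CT/z$.
4. By the bound on $\Gamma$, $\mathrm E_Z(\operatorname{av}\bar h)^2\le T^2/|S|+\ell^{-2\beta}$.

With (5.8), these give
$$|\operatorname{av}(\mathrm E^*Y-e^rf)|\le k\,\mathrm E_Z|\operatorname{av}(Y-e^rf)|\le C_1\ell^{-\beta}.$$
Hence the deviations $\mathrm E^*Y-e^rf$ on $S$ cannot all exceed $C_1\ell^{-\beta}$, nor can they all be below $-C_1\ell^{-\beta}$. Any $\lceil T^3\rceil\Delta$ observations contain $\lceil T^3\rceil$ that are pairwise apart. This proves the claim.

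*Step 2.* At a retained point, truncate the values of the $m$ selected trees at $m^{3/4}$. By (5.6) and (5.8), the mean moves by at most $k\ell^4m^{-3/8}$, and the truncated second moment is at most $k\ell^4m^{3/8}$. By Bernstein's inequality, with probability at least $1-n^{-2}$, the truncated average is within
$$C\bigl(\ell^4m^{-3/8}+\ell^{5/2}m^{-5/16}+\ell m^{-1/4}\bigr)\le m^{-1/5}$$
of $\mathrm E^*Y(x)$. Take a union bound over the observations. By Lemma 5.5, the truncated average equals $\hat f(x)$ at all but $3\ell\Delta$ retained points per window.

Each window thus has at most $CT^3\Delta=C\ell^{480d^2+20d+1}$ exceptions. A cube of side $Rn^{-1/d}$ meets at most $3^d$ windows, so it contains at most $\ell^a$ exceptions. ∎

**Proof of Theorem 4.2 and Corollary 4.3.** Apply Theorem 4.1 with $b=2a+s+1$. This gives condition (a) of Theorem 3.1. On $\Omega$, a ball $B(x,\sigma)$ with $f(x)\ge1/\ell$ contains at least $c\ell^{sd-1}$ observations. This gives (b), and for $s\ge a$ the hypothesis of (iii). Condition (c) holds because $\varepsilon_n\ge cn^{-\alpha/(4d)}$.

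There are at most $Cn\ell^{a-bd}$ exceptional points, so $\mathrm P(\mathcal E)\le Cn\ell^{a-bd}\tau^d\le1/\ell$.

Let $A,A'$ be distinct components of $\{f\ge\rho\}$ with $\rho>0$. A decreasing intersection of compact connected sets is connected. So $A$ and $A'$ lie in distinct components of $\{f\ge\rho-5\varepsilon\}$ once $\varepsilon$ is small. By (iii), both are contained in $L_{\rho-2\varepsilon}$. By (i), they lie in distinct components of it once $\tau<\operatorname{dist}(A,A')$. This is Hartigan consistency.

Corollary 4.3 follows from (3.1) and Theorem 3.2. ∎

**Proof of Proposition 4.4.** (i) Fix a large integer $J$ and put $\varrho:=n^{-(1+\gamma/(2J))/d}$. The given ball contains at least $cn^\gamma$ disjoint cubes of side $\varrho$. Each holds at least $J$ of the first $\lfloor n/2\rfloor$ observations with probability at least $c_Jn^{-\gamma/2}$. Multinomial counts are negatively associated, so such a clump exists with probability tending to one. Condition on the first half of the sample, and let $x$ be a point of the clump.

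At step $\lceil(2+\gamma/(2J))\ell\rceil$, Lemma 5.1(i), (ii) and the law of large numbers give, in probability,
$$\delta_j^\pm=n^{-(1+\gamma/(4J))/d+o(1)}.$$
At that step $v<1/J$ and all $\delta_j^\pm>\varrho$. So, with probability tending to one, every box of the chain with $v>1/J$ contains the clump. On this event, $v_K\le1$ implies $Y(x)\ge J$.

On the same event, $A_{\iota(1)}$ is born by time $\sum_{i<\iota(1)}\xi_{A_i}/\max\{J,N_i'\}$, where $N_i'$ counts the second half of the sample. Since $f$ is bounded below near $x_0$, we have $\mathrm P(A_i)\ge c\mu(A_i)$. The sum therefore has mean at most
$$\mathrm E\sum_{i<\iota(1)}\min\{1/J,\ C/v_i\}\le CJ^{-1/2}\,\mathrm E\sum_{i<\iota(1)}v_i^{-1/2}\le CJ^{-1/2}.$$
The last step holds because, by Lemma 5.1(iii), the chain spends a bounded expected number of steps in each dyadic range of $v$.

As $t_p\to r_*$, we obtain $\Pr(Y(x)<J)\le CJ^{-1/2}+o(1)$. By (5.8) and Markov's inequality,
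$$\Pr(\hat f(x)<J/2)\le2kCJ^{-1/2}+o(1).$$
Let $J\to\infty$.

(ii) Take $\varrho=J^{-2}/n$ and a point $x_0$ with $f(x_0)>0$. With probability bounded away from zero, $X_1$ is near $x_0$ and has $J$ points of the first half within distance $\varrho$. Step $i$ cuts within $\varrho$ of $X_1$ with conditional probability at most $2J^{-2}/v_i$. The expected sum over the steps with $v_i>1/J$ is at most $C/J$. Given the clump, the rest of the proof of (i) shows that $\hat f(X_1)\ge J/2$ with probability at least $1/2$, for large $J$ and $n$.

(iii) Now $K$ is independent of the skeleton, and is a sum of independent Bernoulli$(1/i)$ variables for $1\le i\le p$. Thus $K\to\infty$ in probability, $\mathrm E2^K=p+1$ and $\mathrm E(4/3)^K\le Cp^{1/3}$. Write
$$Y(X_1)=(N_K-1)/v_K+1/v_K.$$
Given the tree and $X_1$, the first term has mean $(1-1/n)\bar f(A_K)$ and variance at most $F/v_K$. Lemma 5.1(i) gives $\mathrm E\operatorname{diam}A_K\to0$ and $\mathrm Ev_K^{-1/2}\le Cn^{-1/2}p^{1/3}\to0$. So this term tends to $f(X_1)$ in $L^1$.

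For the second term,
$$\mathrm E_Z\frac1{v_K}=\frac{p+1}{n}\sum_i\frac{2^i\Pr(K=i)}{p+1}\,\varphi_i(X_1),\qquad\varphi_i(x):=2^{-i}\,\mathrm E_Z\frac1{\mu(A_i(x))}.$$
The weights sum to one, and each tends to zero. It remains to show that $\varphi_i\to\psi$ in $L^1(\mu)$.

The function $\varphi_i$ is the density of a uniform point in a uniformly chosen node of depth $i$. Such a point is the image of a uniform point under a composition of $i$ i.i.d. maps. Each map acts on a random coordinate by $t\mapsto Ut$ or $t\mapsto U+(1-U)t$, with equal probabilities and $U$ uniform. Reversing the order of the maps preserves the law and gives a Markov chain. Its one-dimensional kernel has density at least $1/2$, and its stationary law is the arcsine law (Diaconis and Freedman, 1999, Section 2.1). Doeblin's condition gives convergence in total variation. ∎

## 6 Conclusion

For $d\ge2$, the adaptive best-scored forest recovers the cluster tree even when a typical leaf holds a bounded number of points. Each observation inflates its own score, but adaptive splitting makes the inflation a common factor $e^{p/n}$. Averaging over cell shapes removes the noise at almost all observations, and the remaining errors are too sparse to change macroscopic connectivity. The sharp logarithmic rate and the smallest sufficient number of trees remain open.
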